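# Dual Search for All Right-Hand Sides in Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising the constraints of a finite integer program to a large power $p$ produces an optimal primal-dual pair, but the power needed depends on the right-hand side. We ask when one power serves every feasible right-hand side. We assume that some point minimizes all constraint functions simultaneously, as the origin does in a packing problem. We prove that all large powers serve every right-hand side if and only if the perturbation function is submodular. In that case the powers that do so form a half-line, and its endpoint has a bound independent of the number of constraints. A given power serves every right-hand side if and only if an explicit envelope function is convex. For a random right-hand side with a continuous, compactly supported density, dual search fails with probability $O(p^{-2})$. Under a nondegeneracy condition, $p^2$ times this probability tends to $\pi^2/6$ times a weighted measure of the set on which submodularity is violated.

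**Key words:** integer programming, Lagrangian duality, perturbation function, $p$th power reformulation, submodularity

## 1. Introduction

We study the family of integer programs

$$(P_b)\qquad \min\{f(x)\mid g_i(x)\le b_i,\ i=1,\dots,m,\ x\in X\},\tag{1}$$

where $X$ is a finite integer set, the $g_i$ are positive on $X$, and $b$ varies. Let $Y$ be the set of $b$ for which $(P_b)$ is feasible. The optimal value $w(b)$ is the *perturbation function*. Powers of vectors are taken componentwise.

The partial $p$th power reformulation of Li and Sun (2006) replaces the constraints by $g(x)^p\le b^p$, where $p>0$. Its Lagrangian dual is

$$\theta_p(b)=\max_{\lambda\ge0}\ \min_{x\in X}\ \{f(x)+\lambda^T(g(x)^p-b^p)\}.\tag{2}$$

If $\lambda$ attains the maximum and an optimal solution $x^*$ of $(P_b)$ attains the corresponding minimum, then $(x^*,\lambda)$ is an *optimal primal-dual pair*. This is the sense in which dual search succeeds. The duality gap may remain positive.

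Power transformations were introduced by Li (1995), and were applied to both the objective and the constraints of integer programs by Li and White (2000) and Li and Sun (2000). Exactness of augmented Lagrangian duals was later studied by Boland and Eberhard (2015), Feizollahi et al. (2017) and Gu et al. (2020). The thresholds in these works concern a given instance.

For (2), Li and Sun (2006, Theorem 7) proved that each fixed $b$ has an optimal primal-dual pair when $p$ is large. For $m=1$ they obtained three stronger facts. An optimal multiplier always generates a feasible solution (their Theorem 4). Convexity of an envelope function guarantees a pair (their Theorem 3). The threshold for $p$ can be chosen independently of $b$ (their Theorems 3 and 6). With two constraints, no such threshold need exist.

EXAMPLE 1. Let $X=\{0,1\}^2$, $f(x)=x_1x_2-2x_1-2x_2$ and $g_i(x)=1+x_i$. For $b\in[1,2)^2$ only the origin is feasible. Put $s_i=(b_i^p-1)/(2^p-1)$. If $s_1+s_2>1$, the unique dual optimum is $\lambda_1=\lambda_2=1/(2^p-1)$, and the minimizers in (2) are the three infeasible points. Thus every $p$ fails for some $b$. If the sign of the term $x_1x_2$ is reversed, every $p$ succeeds for every $b\in Y$.

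An optimal solution $x^*$ is *noninferior* if no optimal solution $x$ has $g(x)\le g(x^*)$ and $g(x)\ne g(x^*)$. We call $p$ *uniform* if, for every $b\in Y$, every noninferior optimal solution belongs to an optimal primal-dual pair. Our question is which problems have uniform exponents. We work under the following assumption.

ASSUMPTION 1. *There is $x^0\in X$ with $g(x^0)\le g(x)$ for all $x\in X$.*

This holds for $m=1$ and for packing problems. It is equivalent to convexity of $\{b^p\mid b\in Y\}$. Without it, (2) does not even detect every infeasible right-hand side.

We give three answers.

1. An exponent is uniform if and only if a certain envelope function is convex (Theorem 1).
2. All large exponents are uniform if and only if $w$ is submodular. The same condition characterizes the problems in which an optimal multiplier always generates a feasible solution (Theorem 2). For submodular $w$, every exponent above a uniform one is uniform (Theorem 3). For other $w$, the ordinary dual can succeed at every $b$ although no large exponent does (Example 2).
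3. For random $b$ with a continuous, compactly supported density, the failure probability is $O(p^{-2})$. We find its leading constant under a nondegeneracy condition (Theorem 4).

The first two answers extend the three single-constraint facts to any number of constraints, with converses. They also separate the partial reformulation from the earlier one that raises $f>0$ to the power $p$ as well. In that formulation, all large exponents are uniform only when the corner points of $w$ form a chain (Corollary 2).

The link between submodularity and convexity is due to Lovász (1983), and Theorem 1 reduces to his theorem when $X=\{0,1\}^m$, $g_i=1+x_i$ and $f$ is strictly decreasing. The uncrossing step in Theorem 2 is standard; see Bach (2019) for products of chains. The chains in Section 5 are of the kind produced by greedy algorithms for lattice polyhedra (Frank (1999), Faigle and Peis (2010)). The integral that gives $\pi^2/6$ is the amoeba area computed by Passare (2008). It occurs as a codimension-two correction in Abouzaid et al. (2020). We know of no earlier characterization of the problems on which dual search succeeds for all right-hand sides.

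Section 2 treats a fixed exponent, and Section 3 locates the right-hand sides at which dual search fails. Sections 4 and 5 deal with submodular perturbation functions. Section 6 computes the probability of failure, and Section 7 concludes.

## 2. Duality and the Envelope Function

A point $c\in Y$ is a *corner* if $w(y)>w(c)$ for every other $y\in Y$ with $y\le c$. The set $C$ of corners is finite, and each corner is $g(x)$ for some $x$ with $f(x)=w(c)$. A point $y\in Y$ is *feasible* for $b$ if $y\le b$. A feasible corner $c$ is *optimal* for $b$ if $w(c)=w(b)$. The optimal corners are the images under $g$ of the noninferior optimal solutions. We write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

A multiplier $\lambda\ge0$ *generates* $y$ if $y$ minimizes $w(y)+\lambda^Ty^p$ over $Y$. It then also generates every corner that is optimal for $y$. An optimal primal-dual pair exists exactly when a dual optimal multiplier generates an optimal corner.

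A *mixture* for $b$ is a probability vector $\mu$ on $C$ with $\sum_c\mu_cc^p\le b^p$. Linear programming duality gives, as in Li and Sun (2006, Theorem 1),

$$\theta_p(b)=\min\Big\{\sum_c\mu_cw(c)\ \Big|\ \mu\text{ is a mixture for }b\Big\}.\tag{3}$$

If $\mu$ and $\lambda$ are optimal, complementary slackness says that $\lambda$ generates every point in the support of $\mu$, and that

$$\sum_c\mu_cc_i^p=b_i^p\quad\text{whenever }\lambda_i>0.\tag{4}$$

These statements remain true if $C$ is replaced by a larger finite subset of $Y$.

Call a function of $b$ *$p$-convex* or *$p$-affine* if it is convex or affine in $b^p$. The function $\theta_p$ is continuous and $p$-convex on $Y$, and $\min w\le\theta_p\le w$. It is the greatest $p$-convex minorant of $w$. Indeed, if an optimal mixture $\mu$ has slack $r\ge0$, then $b^p$ is the $\mu$-average of the points $c^p+r$, at which any minorant is at most $w(c)$.

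We define the *envelope function* $\phi_p$ by induction on the finitely many values of $w$, starting from the smallest. Let $c$ be an optimal corner for $b$, and consider the ray

$$b(s)^p=c^p+s(b^p-c^p),\qquad s\ge0.\tag{5}$$

Along it, $w$ is nonincreasing and right-continuous, and equals $w(b)$ for $s\le1$. If $w$ never drops, put $s^*=\infty$ and $\phi_{p,c}(b)=w(b)$. Otherwise let $s^*>1$ be the first point at which it drops, and put

$$\phi_{p,c}(b)=\Big(1-\frac1{s^*}\Big)w(c)+\frac1{s^*}\,\phi_p(b(s^*)).\tag{6}$$

Let $\phi_p(b)$ be the maximum of $\phi_{p,c}(b)$ over the optimal corners. Induction and the $p$-convexity of $\theta_p$ give

$$\theta_p(b)\le\phi_{p,c}(b)\le\phi_p(b)\le w(b).\tag{7}$$

For $m=p=1$, this is the envelope function of Li and Sun (2006).

THEOREM 1. *Under Assumption 1, the following are equivalent for each $p>0$.*

(i) *The exponent $p$ is uniform.*

(ii) *$\phi_p$ is $p$-convex.*

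(iii) *$\phi_p=\theta_p$.*

(iv) *For every $b\in Y$, each optimal corner has positive weight in some optimal mixture.*

*Proof.* Conditions (ii) and (iii) are equivalent by (7). Condition (iv) implies (i) by complementary slackness.

Assume (iii), and let $c$ be optimal for $b$. Then $\theta_p(b)=\phi_{p,c}(b)$. If $s^*=\infty$, the unit mass at $c$ is an optimal mixture. Otherwise, combine it with an optimal mixture for $b(s^*)$, using the weights in (6). This proves (iv).

Assume (i), and let $c$ be optimal for $b$. For $1<s<s^*$ it is also optimal for $b(s)$, so some dual optimal multiplier $\lambda$ for $b(s)$ generates it. Hence $\theta_p(b(s))=w(c)-s\lambda^T(b^p-c^p)$. Using the same multiplier at $b$ gives

$$\theta_p(b)\ge w(c)-\lambda^T(b^p-c^p)=\Big(1-\frac1s\Big)w(c)+\frac1s\,\theta_p(b(s)).$$

Let $s\to s^*$. Since $\theta_p$ is continuous and bounded, induction on $w(b)$ gives $\theta_p(b)\ge\phi_{p,c}(b)$. This proves (iii). □

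A uniform exponent already forces a lattice structure, apart from degenerate cases. The uniqueness hypothesis below holds unless $(w(c))_{c\in C}$ lies in one of finitely many hyperplanes determined by $C$ and $p$.

COROLLARY 1. *If $p$ is uniform and each $b\in Y$ has a unique optimal mixture, then $C$ is closed under $\vee$.*

*Proof.* Replacing $g$ by $g^p$, we may take $p=1$. The optimal mixture $\mu(b)$ is continuous in $b$, by uniqueness and compactness.

Let $a,a'$ be in its support. One multiplier generates both, so the mixture with weight $1/2$ on each is optimal for $(a+a')/2$. By Theorem 1(iv), one of them lies below this midpoint. Hence $a$ and $a'$ are comparable. In particular, every $b$ has only one optimal corner.

Now move along the segment from a corner $a$ to a point $b\ge a$. The optimal corner changes only when $w$ drops. The new corner has positive weight at the point of the drop, and hence also just before it. It is therefore comparable with the old corner. Since its value is smaller, it lies above the old corner. Thus the optimal corner for $b$ lies above $a$. Taking $b=a\vee a'$ for any two corners shows that $a\vee a'\in C$. □

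## 3. Local Analysis of Dual Search

All our claims are trivial for constant $w$, so suppose that $w$ is not constant. The $i$th coordinates of the corners are the *levels* of constraint $i$. Let $G\subset Y$ be the product of the $m$ sets of levels. We use three parameters:

- $\rho<1$ is the largest ratio of a level to a higher level of the same constraint;
- $\delta$ is the smallest positive difference between values of $w$;
- $R=\max w-\min w$.

For $z\in G$, let $z_k^+$ be the next level above $z_k$, or $\infty$ if there is none. The boxes $B_z=\prod_k[z_k,z_k^+)$ partition $Y$, and $w$ is constant on each. For $b\in B_z$ put

$$u_k=(b_k/z_k^+)^p\in[0,1).$$

By Markov's inequality, every mixture for $b$ satisfies

$$\sum_{c:\ c_k>z_k}\mu_c\le u_k.\tag{8}$$

Let $F_p$ be the set of $b\in Y$ with no optimal primal-dual pair. Let $F_p^0\subseteq F_p$ be the set of $b$ for which no dual optimal multiplier generates a feasible point.

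LEMMA 1. *Let $p>\bar p=\ln(m(1+R/\delta))/\ln(1/\rho)$. Every feasible corner in the support of an optimal mixture is optimal. Consequently, $\sum_ku_k\ge1$ for every $b\in F_p$.*

*Proof.* Let $y$ be such a corner, $c^*$ an optimal corner, and $\lambda$ a dual optimum. Let $N$ be the set of $i$ such that $\lambda_i>0$ and coordinate $i$ is not constant on the support. If $\lambda_i>0$ and $i\notin N$, then (4) gives $y_i=b_i\ge c_i^*$.

For $i\in N$, let $t_i$ be the largest $i$th coordinate in the support. By (4), $t_i>b_i$, so $y_i,c_i^*\le\rho t_i$. Put $\varepsilon=m\rho^p$ and $H=\max_{i\in N}\lambda_it_i^p$, with $H=0$ if $N$ is empty. Since $\lambda$ generates $y$,

$$w(y)-w(c^*)\le\lambda^T((c^*)^p-y^p)\le\varepsilon H.$$

If $N\ne\emptyset$, choose a support point $c$ with $\lambda_ic_i^p=H$ for some $i\in N$. Then

$$R\ge w(y)-w(c)=\lambda^T(c^p-y^p)\ge(1-\varepsilon)H.$$

Thus $w(y)-w(c^*)\le\varepsilon R/(1-\varepsilon)<\delta$, and $y$ is optimal. Finally, if $\sum_ku_k<1$, then (8) puts a feasible corner in the support. □

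Since each $u_k$ is less than one, failure at such exponents involves at least two constraints. For $z\in G$ and $i<j$ with $z_i^+,z_j^+$ finite, define the *ridge*

$$\Gamma=\{b\mid b_i=z_i^+,\ b_j=z_j^+,\ z_k<b_k<z_k^+\text{ for }k\ne i,j\}.$$

Write $z^{00}=z$. Let $z^{10}$, $z^{01}$ and $z^{11}$ be obtained by raising coordinate $i$, coordinate $j$, or both, to the next level. Put

$$W_{\alpha\beta}=w(z^{\alpha\beta}),\qquad \Delta=W_{00}+W_{11}-W_{10}-W_{01}.$$

The ridge is *positive* if $\Delta>0$.

Recall that $w$ is *submodular* if $w(y\wedge y')+w(y\vee y')\le w(y)+w(y')$ on $Y$. Rounding down to $G$ commutes with $\wedge$ and $\vee$, and on $G$ this inequality is a sum of inequalities for elementary squares. Hence $w$ is submodular if and only if no ridge is positive.

LEMMA 2. *Fix a ridge and $b\in B_z$. Put*

$$\gamma=\max_k(z_k/b_k)^p,\qquad \eta=2\rho^p+\sum_{k\ne i,j}u_k,\qquad R_z=W_{00}-\min w,$$

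*and suppose that $\gamma\le1/2$.*

(i) *If $\Delta>0$ and $(u_i+u_j-1)\Delta>(6\gamma+\eta)R_z$, then $b\in F_p^0$.*

(ii) *Suppose that $\max(u_i,u_j)<1-\eta$ and that some optimal mixture has no feasible corner in its support. Then there are infeasible corners $a\le z^{10}$ and $a'\le z^{01}$ with*

$$w(a)+w(a')-W_{00}-W_{11}\le4\gamma R_z.\tag{9}$$

*Proof.* A mixture gives weight at most $\rho^p$ to the corners with $c_i>z_i^+$, and likewise for $j$. Together with (8), this shows that the corners with $c\not\le z^{11}$ have total weight at most $\eta$.

Let $\lambda$ be dual optimal and $M=\min_{y\in Y}\{w(y)+\lambda^Ty^p\}$, so that $\theta_p(b)=M-\lambda^Tb^p$. Taking $y=z$ and using $\theta_p\ge\min w$ gives $\lambda^T(b^p-z^p)\le R_z$. Since $z^p\le\gamma b^p$, it follows that $\lambda^Tz^p\le2\gamma R_z$. With $\xi=\lambda_i(z_i^+)^p$ and $\zeta=\lambda_j(z_j^+)^p$, we obtain

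$$M\le W_{\alpha\beta}+\alpha\xi+\beta\zeta+2\gamma R_z,\qquad\alpha,\beta\in\{0,1\}.\tag{10}$$

(i) Suppose that $\lambda$ generates a feasible point. Then $M\ge W_{00}$. Put $A=W_{00}-W_{10}$ and $B=W_{00}-W_{01}$. By (10), $\xi\ge A-2\gamma R_z$ and $\zeta\ge B-2\gamma R_z$. Therefore

$$\theta_p(b)\le M-u_i\xi-u_j\zeta\le W_{00}-u_iA-u_jB+6\gamma R_z.\tag{11}$$

Monotonicity of $w$ gives $A,B\ge\Delta$. Checking cases, every corner satisfies

$$w(c)\ge W_{00}-\Delta-(A-\Delta)\mathbf 1[c_i>z_i]-(B-\Delta)\mathbf 1[c_j>z_j]-R_z\mathbf 1[c\not\le z^{11}].$$

Averaging over an optimal mixture yields

$$\theta_p(b)\ge W_{00}-u_iA-u_jB+(u_i+u_j-1)\Delta-\eta R_z.$$

This contradicts (11).

(ii) The corners below $z^{10}$ have weight at least $1-u_j-\eta>0$. So the support contains some $a\le z^{10}$. It is infeasible, so $a_i=z_i^+$ and $w(a)+\xi\le M$. Similarly, there is $a'\le z^{01}$ with $w(a')+\zeta\le M$. Add these inequalities and apply (10) at $z^{00}$ and $z^{11}$. □

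## 4. Submodular Perturbation Functions

If $C$ is closed under $\vee$, each $b\in Y$ has a greatest feasible corner. We denote it by $\lfloor b\rfloor$. It is the only optimal corner for $b$.

LEMMA 3. *If $w$ is submodular, then $C$ is closed under $\vee$.*

*Proof.* Let $c$ be optimal for $b$, and let $a\le b$ be a corner. Since $w(a\vee c)=w(c)$, submodularity gives $w(a\wedge c)\le w(a)$. As $a$ is a corner, $a\le c$. Now take $b=a\vee a'$ for corners $a,a'$. Its optimal corner lies above both, and so equals $b$. □

THEOREM 2. *Under Assumption 1, the following are equivalent.*

(i) *$w$ is submodular.*

(ii) *For all $p>0$ and $b\in Y$, every dual optimal multiplier generates a feasible point.*

(iii) *Every $p>\hat p=\ln(R/\delta)/\ln(1/\rho)$ is uniform.*

(iv) *There are arbitrarily large $p$ for which $F_p^0$ has Lebesgue measure zero.*

*Proof.* Assume (i). Among the optimal mixtures on $G$, choose one that maximizes $\sum_z\mu_z(\sum_kz_k)^2$. Suppose that two support points $z,z'$ are incomparable. Move equal masses from them to $z\wedge z'$ and $z\vee z'$. This preserves the distribution of each coordinate, does not increase the cost, and strictly increases the chosen sum. Hence the support is a chain.

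Let $y$ and $t$ be its least and greatest points. Then $y\le b$, and every dual optimum $\lambda$ generates both. This proves (ii).

Put $c^*=\lfloor b\rfloor$, and consider $i$ with $\lambda_i>0$. If $y_i=t_i$, then (4) gives $y_i=b_i\ge c_i^*$. Otherwise $t_i>b_i$, so $c_i^*\le\rho t_i$. In both cases $(c_i^*)^p-y_i^p\le\rho^p(t_i^p-y_i^p)$. Thus

$$w(y)-w(b)\le\lambda^T((c^*)^p-y^p)\le\rho^p\lambda^T(t^p-y^p)=\rho^p(w(y)-w(t)).\tag{12}$$

For $p>\hat p$ the right side is less than $\delta$. Then $w(y)=w(b)$, so $\lambda$ generates $\lfloor y\rfloor=c^*$. This proves (iii).

Each of (ii) and (iii) implies (iv). Finally, suppose that (i) fails, and take a positive ridge. Let $u_i,u_j$ range over $(2/3,1)$, and let each other $b_k$ range over a fixed nondegenerate compact subinterval of $(z_k,z_k^+)$. Then $\gamma,\eta\to0$ uniformly as $p\to\infty$. By Lemma 2(i), $F_p^0$ has positive measure for every large $p$, so (iv) fails. □

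The bound $\hat p$ does not involve $m$, and it is sharp already for $m=1$. Take corners $\varepsilon,\rho,1$ with values $R,R-\delta,0$, where $R\ge2\delta$ and $\varepsilon\le\rho^2$. By Theorem 1, $p$ is uniform exactly when $(\rho^p-\varepsilon^p)/(1-\varepsilon^p)\le\delta/R$. The resulting threshold tends to $\hat p$ as $\varepsilon\to0$.

Theorem 2 applies, for instance, when $X$ is a lattice under $\wedge$ and $\vee$, $f$ is submodular, and each $g_i$ is a maximum of nondecreasing functions of single variables. Then $w$ is submodular by the parametric minimization argument of Topkis (1978).

We next consider transformations of the objective. The exponential rescaling in part (i) below is a familiar ordinal device; compare Chambers and Echenique (2009).

COROLLARY 2. *Let Assumption 1 hold.*

(i) *There is a strictly increasing $\tau$ such that all large exponents are uniform for the objective $\tau\circ f$ if and only if $C$ is closed under $\vee$.*

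(ii) *Let $f>0$. The exponent $p$ is uniform for the objective $f^p$ for all large $p$ if and only if $C$ is a chain.*

*Proof.* Strictly increasing transformations of $f$ preserve $C$.

(i) Necessity follows from Theorem 2 and Lemma 3. For sufficiency, take $\tau(s)=-2^{-s/\delta}$ and let $y,y'\in Y$. If $\lfloor y\rfloor\le\lfloor y'\rfloor$, then $w(y\wedge y')=w(y)$ and $w(y\vee y')\le w(y')$. The submodular inequality then holds for every increasing transformation of $w$. If the two corners are incomparable, then $w(y\vee y')\le\min(w(y),w(y'))-\delta$, which gives the inequality for $\tau\circ w$. Apply Theorem 2.

(ii) If $C$ is a chain, the preceding argument shows that $w^p$ is submodular. Applied to $w^p$, inequality (12) gives $1-(w(b)/w(y))^p\le\rho^p$. This forces $w(y)=w(b)$ above a threshold independent of $b$.

For the converse, suppose that some ridge has $W_{00}>\max(W_{10},W_{01})$. For the objective $f^p$, its ratio $\Delta/R_z$ tends to one. Lemma 2(i), with $u_i=u_j=3/4$ and the other coordinates fixed inside their intervals, then gives failure for every large $p$.

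So no ridge has this property, and $w^p$ is submodular for every $p$. For corners $a,a'$ we get $w(a\wedge a')^p\le w(a)^p+w(a')^p$. Letting $p\to\infty$ gives $w(a\wedge a')\le\max(w(a),w(a'))$. Hence $a\wedge a'\in\{a,a'\}$. □

## 5. Monotonicity of Uniform Success

In this section $C$ is closed under $\vee$. We first describe the pieces of $\phi_p$ by combinatorial data that do not depend on $p$.

Consider a strictly increasing chain of corners $c^0,\dots,c^k=t$, where $k\ge0$, and distinct indices $i_1,\dots,i_k$. Put $I=\{i_1,\dots,i_k\}$ and

$$Z_l=\{y\in Y\mid y_{i_r}\le t_{i_r}\text{ for }r\le l,\ \ y_{i_r}<t_{i_r}\text{ for }r>l\}.$$

These data form a *flag* $\sigma$ if $c^l$ is the greatest corner in $Z_l$ for every $l$, and $c^l_{i_l}=t_{i_l}$ for $l\ge1$. We call $c^0$ the *bottom* and $t$ the *top*.

The *cell* of $\sigma$ consists of the points $b$ with

$$b^p=\sum_l\mu_l(c^l)^p+v,\tag{13}$$

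where $\mu$ is a probability vector, $v\ge0$, and $v_i=0$ for $i\in I$. The matrix with entries $(c^l_{i_r})^p-(c^{l-1}_{i_r})^p$ is triangular with positive diagonal. Hence the cell has nonempty interior, and there is a unique function

$$\ell_{\sigma,p}(y)=\nu-\sum_{i\in I}\lambda_iy_i^p\tag{14}$$

that agrees with $w$ at $c^0,\dots,c^k$. If $\ell_{\sigma,p}\le w$ on $Y$, then its coefficients $\lambda_i$ are nonnegative, because $w$ is bounded.

LEMMA 4. (i) *If $b$ is in the cell of $\sigma$, then $\lfloor b\rfloor$ is a corner of $\sigma$ and $\phi_p(b)=\ell_{\sigma,p}(b)$.*

(ii) *Every $b\in Y$ lies in the cell of a flag with bottom $\lfloor b\rfloor$.*

(iii) *The exponent $p$ is uniform if and only if $\ell_{\sigma,p}\le w$ on $Y$ for every flag.*

*Proof.* We may take $p=1$.

(i) Let $l$ be the least index with $\mu_l>0$ in (13). Then $c^l\le b\in Z_l$, so $\lfloor b\rfloor=c^l$. If $\mu_l=1$, this remains true along the whole ray (5), and both functions equal $w(c^l)$ at $b$. Otherwise the ray stays in the cell until the weight of $c^l$ vanishes, and $w$ first drops at that point. Use (6) and downward induction on $l$.

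(ii) Put $b^0=b$ and $c^l=\lfloor b^l\rfloor$. Let $b^{l+1}$ be the first point at which $w$ drops on the ray from $c^l$ through $b^l$. Stop at $l=k$ when there is no drop, and put $t=c^k$. Then $b$ is a convex combination of $c^0,\dots,c^{l-1},b^l$ for each $l$.

If $l+1$ coordinates of $b^l$ are levels, this places $b$ in one of finitely many affine subspaces of dimension at most $m-1$. First suppose that $b$ avoids these subspaces.

On arrival at $b^l$, some moving coordinate $i_l$ satisfies $b^l_{i_l}=c^l_{i_l}$, since otherwise $c^l$ would have been feasible earlier. This coordinate never moves again. So the indices are distinct, and $i_1,\dots,i_l$ are exactly the coordinates of $b^l$ that are levels. All other coordinates move on the next ray. It follows that $c^l_{i_l}=t_{i_l}$ and $c^l\in Z_l$.

On the last ray, all coordinates outside $I$ tend to infinity. Hence $t$ is the greatest corner in $Z_k$. Now let $c$ be a corner in $Z_l$, where $l<k$. By downward induction, $c\le c^{l+1}\le b^{l+1}$. The inequality $c\le b^{l+1}$ is strict in coordinate $i_{l+1}$, by the definition of $Z_l$. It is strict in the other moving coordinates because they are not levels. Thus $c$ is feasible just before $b^{l+1}$, and $c\le c^l$.

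We have obtained a flag whose cell contains $b$. An arbitrary $b$ is a limit from above of points avoiding the exceptional subspaces and having the same optimal corner. There are finitely many cells and they are closed, so (ii) follows.

(iii) If $p$ is uniform, the convex function $\phi_p$ agrees with $\ell_{\sigma,p}$ on an open set. Hence $\ell_{\sigma,p}\le\phi_p\le w$. Conversely, these inequalities against $w$ give $\ell_{\sigma,p}\le\theta_p$ for all flags. Parts (i) and (ii) then give $\phi_p\le\theta_p$, and Theorem 1 applies. □

THEOREM 3. *Let Assumption 1 hold and let $w$ be submodular. Then there is $p^*\in[0,\hat p]$ such that $p>0$ is uniform if and only if $p\ge p^*$.*

*Proof.* The condition in Lemma 4(iii) amounts to $\lambda\ge0$ in (14) and $\ell_{\sigma,p}(c)\le w(c)$ for $c\in C$, for each flag. It is therefore closed in $p>0$. By Theorem 2, it remains to show that if $p$ is uniform and $q>p$, then $q$ is uniform.

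Write $\ell_\sigma=\ell_{\sigma,q}$. We prove $\ell_\sigma\le w$ by downward induction on the bottom $a$ of $\sigma$. Assume the claim for all flags whose bottoms lie strictly above $a$.

*Points above $a$.* Restrict the problem to those $x\in X$ with $g(x)\ge a$. Its perturbation and envelope functions are the restrictions of $w$ and $\phi_q$ to $Y_a=\{b\mid b\ge a\}$. We claim that $q$ is uniform for this problem.

If $b\in Y_a$ and $\lfloor b\rfloor\ne a$, choose a flag with bottom $\lfloor b\rfloor$ whose cell contains $b$. By induction, its multiplier in (14) is nonnegative and generates $\lfloor b\rfloor$. It has dual value $\phi_q(b)$, so it is dual optimal by (7). If $\lfloor b\rfloor=a$, then $a$ is the only feasible corner of the restricted problem, and Theorem 2(ii) applies. This proves the claim.

Thus $\phi_q$ is $q$-convex on $Y_a$. For each flag with bottom $a$, we conclude that

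$$\ell_\sigma\le\phi_q\le w\quad\text{on }Y_a.\tag{15}$$

*Points below $a$.* Fix $y\in Y$ with $y\le a$. Among the flags with bottom $a$ that maximize $\ell_\sigma(y)$, choose $\sigma$ whose top $t$ is maximal. Let $e$ be the indicator vector of the complement of its index set $I$, and define

$$b_\varepsilon^q=\varepsilon y^q+(1-\varepsilon)t^q+e.$$

For small $\varepsilon>0$ we have $a\le b_\varepsilon\in Z_0$, so $\lfloor b_\varepsilon\rfloor=a$. By Lemma 4(ii), some flag $\sigma'$ with bottom $a$ has a cell containing $b_\varepsilon$ along a sequence $\varepsilon\downarrow0$. This cell also contains $b_0$. Since $b_0$ lies in the cell of $\sigma$ and $\lfloor b_0\rfloor=t$, the point $t$ is a corner of $\sigma'$.

The functions $\ell_\sigma$ and $\ell_{\sigma'}$ agree at $t$ and at $b_0$. By (15), $\ell_{\sigma'}(b_\varepsilon)=\phi_q(b_\varepsilon)\ge\ell_\sigma(b_\varepsilon)$ along the sequence. Both functions are $q$-affine, so $\ell_{\sigma'}(y)\ge\ell_\sigma(y)$. Therefore $\sigma'$ is also a maximizer, and by the choice of $\sigma$ its top is $t$.

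Let $I'$ and $c^0,\dots,c^k$ be the index set and corners of $\sigma'$. In its cell, coordinate $i\in I'$ is at most $t_i$. Since the cell contains $b_0$, we have $e_i=0$ on $I'$. Fix one $\varepsilon$ in the sequence. Representation (13) gives

$$\sum_l\mu_l(c_i^l)^q=\varepsilon y_i^q+(1-\varepsilon)t_i^q,\qquad i\in I'.$$

Every $c_i^l$ lies in $[y_i,t_i]$. The concave function $s^{p/q}$ lies above its chord on $[y_i^q,t_i^q]$, so

$$\sum_l\mu_l(c_i^l)^p\ge\varepsilon y_i^p+(1-\varepsilon)t_i^p,\qquad i\in I'.$$

As $p$ is uniform, $\ell_{\sigma',p}\le w$ and its coefficients $\lambda_i$ are nonnegative. The last two displays give

$$\varepsilon\ell_{\sigma'}(y)+(1-\varepsilon)w(t)=\sum_l\mu_lw(c^l)\le\varepsilon\ell_{\sigma',p}(y)+(1-\varepsilon)w(t).$$

Hence $\ell_{\sigma'}(y)\le w(y)$. Since $\sigma'$ is a maximizer, the same inequality holds for every flag with bottom $a$.

*All points.* For such a flag, $D=w-\ell_\sigma$ is submodular, vanishes at $a$, and is nonnegative above and below $a$. Thus $D(y)\ge D(y\wedge a)+D(y\vee a)\ge0$ for all $y\in Y$. □

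When $C$ is a box of integer points, the flags give its Freudenthal triangulation. Then $\phi_1$ is the Lovász extension of $w$ on each unit cube, continued constantly in each coordinate beyond the top of the box. The extension is convex exactly when $w$ is submodular and integrally convex on $C$, that is, $L^\natural$-convex (Lovász (1983), Fujishige and Murota (2000)). For such $C$, Theorem 1 therefore says that *the ordinary Lagrangian dual succeeds at every right-hand side if and only if $w$ is $L^\natural$-convex*.

Submodularity cannot be dropped from Theorem 3, even when a uniform exponent exists.

EXAMPLE 2. Let $X=\{(1,1),(3,2),(2,3),(3,3)\}$ and $g(x)=x$, with objective values $0,-2,-2,-3$, respectively. Then $C=X$ is closed under $\vee$. However, $w(2,2)+w(3,3)>w(3,2)+w(2,3)$. Put

$$s_i=\frac{b_i^p-1}{3^p-1},\qquad r=\frac{2^p-1}{3^p-1}.$$

Up to exchanging the coordinates, the functions (14) are

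$$-3,\qquad-\frac{2s_2}{r},\qquad-3+\frac{1-s_2}{1-r},\qquad-3s_1+\frac{s_1-s_2}{1-r}.$$

They all lie below $w$ exactly when $1/3\le r\le2/3$. The ratio $r$ decreases from $\ln2/\ln3<2/3$ to zero (Li and Sun (2006, Lemma 3)). So the uniform exponents form an interval $(0,\tilde p]$, where $\tilde p\approx2.37$. The ordinary dual succeeds at every right-hand side, but each $p\ge3$ fails at some right-hand side. This happens although $\theta_p(b)$ is nondecreasing in $p$, by (3) and the power mean inequality.

## 6. Probability of Failure

Submodularity is a strong condition. If $g_1$ is one-to-one on $X$, Lemma 3 shows that it forces $C$ to be a chain. We now measure the failure set for general $w$.

Let $m\ge2$, and let $b$ have a density $h$ that is continuous on $Y$ and has compact support in $Y$. Define

$$S=\sum_{\Gamma\text{ positive}}z_i^+z_j^+\int_\Gamma h,\tag{16}$$

where the integral is with respect to $(m-2)$-dimensional volume. For $m=2$ it is the value of $h$ at the point $\Gamma$. To cover the threshold exponent as well, put $F_p^*=\bigcup_{q\ge p}F_q$. This set is a projection of a Borel set, and hence is Lebesgue measurable. We have $F_p^0\subseteq F_p\subseteq F_p^*$.

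The exact constant requires a nondegeneracy condition.

ASSUMPTION 2. *The function $w$ is one-to-one on $C$, and $W_{00}\in\{W_{10},W_{01}\}$ at every ridge with $\Delta=0$.*

For any fixed $g$, this holds for all $f$ outside finitely many hyperplanes. Indeed, if $W_{00}>\max(W_{10},W_{01})$, then $\Delta=0$ is a nontrivial linear equation in the values of $f$.

THEOREM 4. *Under Assumption 1,*

$$\frac{\pi^2}{6}S\le\liminf_{p\to\infty}p^2\Pr(b\in F_p^0)\le\limsup_{p\to\infty}p^2\Pr(b\in F_p^*)<\infty.$$

*If Assumption 2 also holds, then*

$$\lim_{p\to\infty}p^2\Pr(b\in F_p)=\frac{\pi^2}{6}S,\tag{17}$$

*and the same is true for $F_p^0$ and $F_p^*$.*

*Proof.* Let $p>\bar p$. For fixed $b$, the $u_k$ are nonincreasing in the exponent. Lemma 1 therefore gives $\sum_ku_k\ge1$ on $F_p^*$. In particular, at least two of the $u_k$ are positive there.

Up to a null set, split $F_p^*\cap B_z$ according to the pair $i<j$ with the two largest ratios $b_k/z_k^+$. Each part belongs to one ridge $\Gamma$. On it, substitute

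$$b_i=z_i^+u^{1/p},\qquad b_j=z_j^+v^{1/p},\qquad db_i\,db_j=\frac{b_ib_j}{p^2}\,\frac{du\,dv}{uv}.\tag{18}$$

The pair $(u,v)\in(0,1)^2$ lies in

$$T=\{(u,v)\mid\max(u,v)+(m-1)\min(u,v)\ge1\}.$$

On the half of $T$ where $u\ge v$, we have $u\ge1/m$, and for each $v$ the variable $u$ ranges over an interval of length at most $(m-1)v$. Thus $\int_T du\,dv/(uv)\le2m(m-1)$. The function $b_ib_jh(b)$ is bounded and compactly supported. This proves the finite upper bound and provides an integrable majorant after multiplication by $p^2$.

Now fix $u,v\in(0,1)$ with $u+v\ne1$, and fix $b_k\in(z_k,z_k^+)$ for $k\ne i,j$. As $p\to\infty$, the point $b$ tends to a point of $\Gamma$. Eventually it lies in $B_z$, and $i,j$ have the two largest ratios. Also $\gamma,\eta\to0$. There are three cases.

*Case 1: $u+v<1$.* Eventually $\sum_ku_k<1$, so $b\notin F_p^*$.

*Case 2: $u+v>1$ and $\Delta>0$.* Eventually $b\in F_p^0$, by Lemma 2(i).

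*Case 3: $\Delta\le0$ and Assumption 2 holds.* Let $a\le z^{10}$ and $a'\le z^{01}$ be any infeasible corners. We have $w(a)\ge W_{10}$ and $w(a')\ge W_{01}$. If $\Delta<0$, the left side of (9) is at least $-\Delta$. If $\Delta=0$, we may suppose that $W_{00}=W_{10}$. Since $w$ is one-to-one on $C$, we then have $w(a)\ge W_{10}+\delta$, and the left side is at least $\delta$.

So (9) is impossible for large $p$. For fixed $b$, the quantities $u_i,u_j,\gamma,\eta$ do not increase when $p$ is replaced by $q\ge p$. Lemma 2(ii) therefore puts a feasible corner in every optimal mixture for every such $q$. By Lemma 1, $b\notin F_p^*$.

Finally,

$$\iint_{\substack{0<u,v<1\\u+v>1}}\frac{du\,dv}{uv}=\int_0^1\frac{-\ln(1-u)}{u}\,du=\frac{\pi^2}{6}.$$

Case 2 and Fatou's lemma give the lower bound. Under Assumption 2, the three cases and dominated convergence in (18) give (17) for all three sets. □

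The constant $S$ depends on the values of $f$ only through the corners and the signs of the $\Delta$. In Example 1 there is one ridge, at $(2,2)$, so the failure set has area asymptotic to $2\pi^2/(3p^2)$. In general, under Assumption 1, the failure set is either empty for all large $p$ or has volume of exact order $p^{-2}$ within any sufficiently large bounded box.

## 7. Concluding Remarks

For problems with a point that minimizes all constraint functions, submodularity of the perturbation function is exactly the condition under which the single-constraint guarantees of the partial $p$th power method survive. It gives primal feasibility for every exponent and a threshold valid for every right-hand side. Without it, failure persists near the positive ridges, and Theorem 4 measures its extent.

These results concern the reformulation as it stands. If the levels are known, one can first round $b$ down to the grid, and the finitely many remaining right-hand sides then share a threshold for the existence of a pair. Finding the levels, however, requires information about the corners. Two questions remain: to determine the limit in Theorem 4 when Assumption 2 fails, and to describe the possible sets of uniform exponents when $w$ is not submodular.

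## References

1. Abouzaid, M., Ganatra, S., Iritani, H. and Sheridan, N. (2020), The Gamma and Strominger–Yau–Zaslow conjectures: a tropical approach to periods, *Geometry & Topology*, 24, 2547–2602.
2. Bach, F. (2019), Submodular functions: from discrete to continuous domains, *Mathematical Programming*, 175, 419–459.
3. Boland, N.L. and Eberhard, A.C. (2015), On the augmented Lagrangian dual for integer programming, *Mathematical Programming*, 150, 491–509.
4. Chambers, C.P. and Echenique, F. (2009), Supermodularity and preferences, *Journal of Economic Theory*, 144, 1004–1014.
5. Faigle, U. and Peis, B. (2010), Two-phase greedy algorithms for some classes of combinatorial linear programs, *ACM Transactions on Algorithms*, 6(4).
6. Feizollahi, M.J., Ahmed, S. and Sun, A. (2017), Exact augmented Lagrangian duality for mixed integer linear programming, *Mathematical Programming*, 161, 365–387.
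7. Frank, A. (1999), Increasing the rooted-connectivity of a digraph by one, *Mathematical Programming*, 84, 565–576.
8. Fujishige, S. and Murota, K. (2000), Notes on L-/M-convex functions and the separation theorems, *Mathematical Programming*, 88, 129–146.
9. Gu, X., Ahmed, S. and Dey, S.S. (2020), Exact augmented Lagrangian duality for mixed integer quadratic programming, *SIAM Journal on Optimization*, 30, 781–797.
10. Li, D. (1995), Zero duality gap for a class of nonconvex optimization problems, *Journal of Optimization Theory and Applications*, 85, 309–324.
11. Li, D. and Sun, X.L. (2000), Success guarantee of dual search in nonlinear integer programming: p-th power Lagrangian method, *Journal of Global Optimization*, 18, 235–254.
12. Li, D. and Sun, X.L. (2006), Towards strong duality in integer programming, *Journal of Global Optimization*, 35, 255–282.
13. Li, D. and White, D.J. (2000), pth power Lagrangian method for integer programming, *Annals of Operations Research*, 98, 151–170.
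14. Lovász, L. (1983), Submodular functions and convexity, in *Mathematical Programming: The State of the Art*, Springer, Berlin, 235–257.
15. Passare, M. (2008), How to compute $\sum 1/n^2$ by solving triangles, *American Mathematical Monthly*, 115, 745–752.
16. Topkis, D.M. (1978), Minimizing a submodular function on a lattice, *Operations Research*, 26, 305–321.
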